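# Honest Confidence Bounds for Conditional Expected Shortfall Using Volatility Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Expected shortfall (ES) is a tail mean, so for independent data no finite upper confidence bound is valid over all distributions with finite variance. We show that GARCH dynamics remove this obstruction. If the losses have a finite $r$th moment of unknown size, the volatility coefficients place a numerical bound on the $r$th moment of the innovations, and these coefficients can be learned from the data. For power GARCH$(p,q)$ models with unknown innovation law, we construct an upper bound for the next conditional ES whose coverage is guaranteed at every sample size. We also determine its optimal margin, including the constant. For $r>2$, guaranteed coverage costs nothing to first order. For $r=2$, the margin has order $n^{-1/2}$ with an explicit Gaussian–Poisson constant, which approaches the Wald constant near integration. For $1\le r<2$, the order is $n^{-(1-1/r)}$. For $r<1$, and hence under strict stationarity alone, no finite bound exists.

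## 1. Introduction

Capital for market risk is set from an estimate of expected shortfall, so a risk manager needs to know how far the true value may lie above that estimate. For value at risk (VaR), counting exceedances answers this question without distributional assumptions. ES also depends on the size of the exceedances, including those too rare to appear in the sample.

Semiparametric methods for conditional ES usually fit a GARCH volatility and then examine the residuals (McNeil and Frey, 2000). Wu et al. (2018), the starting point of this article, build on Xiao and Koenker (2009) and Taylor (2008). They fit a linear GARCH model by composite expectile regression. They then use empirical likelihood to estimate the expectile level $\tau$ that links VaR to ES. Their aim is a distribution-free method, and their theory assumes that the observations have slightly more than four moments. Related limit theory and bootstrap methods are given by Gao and Song (2008), Francq and Zakoïan (2015), Heinemann and Telg (2018) and Fernandes et al. (2026). These results concern a fixed law and an increasing sample size. They do not guarantee coverage over the model.

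There is a known reason to doubt that such a guarantee exists. Bahadur and Savage (1956) showed that a mean cannot be bounded from independent data if its moments are only assumed finite. Coelho (2026) gives a version for comparisons of ES forecasts. Positive results therefore assume a known support (Romano and Wolf, 2000) or a known moment bound (Agrawal et al., 2021; Ramdas and Martinez-Taboada, 2026; van Parys and Zwart, 2026). Agrawal et al. (2021) point out the difficulty of inferring such a bound from data.

For time series, Csáji (2016) constructs exact distribution-free regions for GARCH coefficients. Khalaf et al. (2024) project finite-sample parameter regions onto risk measures, and Wang and Yu (2026) backtest given ES forecasts. To our knowledge, no earlier method bounds conditional ES from above with guaranteed coverage when nothing quantitative is assumed about the innovation tail.

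In this article, we show that GARCH dynamics supply the missing quantity. A large shock raises later volatility, so a sufficiently heavy hidden tail would make a moment of the losses infinite. The qualitative assumption $E|Y_t|^r<\infty$ thus becomes a numerical restriction on the innovations. We identify this restriction exactly, construct a confidence bound that uses all of it, and prove matching lower bounds.

Section 2 describes the model and the main idea. Section 3 gives the construction and Section 4 states its properties. Section 5 evaluates the optimal margin in an example, and Section 6 concludes. The theorems are proved in the appendix.

## 2. Tail-related risks, the coverage problem and motivation

### 2.1 Three tail-related quantities

We treat $Y_t$ as a loss and fix a tail probability $\alpha\in(0,1)$. For $\varepsilon\sim F$ with finite mean, the VaR and ES are

$$v(F)=\inf\{z:F(z)\ge 1-\alpha\},\qquad \psi(F)=\min_z\{z+\alpha^{-1}E(\varepsilon-z)_+\}.$$

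The minimum is attained at $v(F)$ (Rockafellar and Uryasev, 2002). For nondegenerate $F$, the expectile level corresponding to $v(F)$ is

$$\tau(F)=E(v(F)-\varepsilon)_+\big/E|\varepsilon-v(F)|.$$

### 2.2 Conditional risk in the GARCH model

Fix $\delta>0$ and orders $p,q\ge1$. Let $\varepsilon_t$ be i.i.d. with law $F$, and let

$$Y_t=\sigma_t\varepsilon_t,\qquad h_t=\sigma_t^\delta=\omega+\sum_{j=1}^q\gamma_jX_{t-j}+\sum_{i=1}^p\beta_ih_{t-i},\qquad X_t=|Y_t|^\delta. \tag{1}$$

The linear model of Wu et al. (2018) has $\delta=1$, and the standard GARCH model has $\delta=2$. Write $\theta=(\omega,\eta)$ with $\eta=(\gamma_1,\dots,\gamma_q,\beta_1,\dots,\beta_p)^\top$. The parameter space is $\omega>0$, $\eta\ge0$, $\sum\beta_i<1$.

Put $\xi_t=|\varepsilon_t|^\delta$ and $\chi(z)=(z-1)/(z+1)$. We assume $P(\varepsilon_t=0)<1/2$ and fix the arbitrary scale of the innovations by $E\chi(\xi_t)=0$. Rescaling changes neither the losses nor their conditional risk.

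For $r>0$, let $\mathcal M_r$ consist of all pairs $(\theta,F)$ with $E|\varepsilon_t|<\infty$ for which (1) has a strictly stationary, nonanticipative solution with

$$E|Y_t|^r<\infty.$$

No bound on this moment is given, and $F$ need not have a density. We identify a pair with the law of its stationary solution. We observe $Y_1,\dots,Y_n$, with $n\ge10$, and the target is

$$ES_{n+1}=\sigma_{n+1}\psi(F).$$

Fix an error probability $a\in(0,1/2)$. A statistic $U_n$ is **honest** if $P(U_n<ES_{n+1})\le a$ for every $P\in\mathcal M_r$.

Such a bound could still concentrate its errors in particular market conditions. To exclude this, let $\ell=\lceil n^{1/4}\rceil$ and $\mathcal H_n=\sigma(\varepsilon_{n-\ell+1},\dots,\varepsilon_n)$. We call $U_n$ **conditionally honest** if

$$P(U_n<ES_{n+1}\mid\mathcal H_n)\le a\quad\text{almost surely, for every }P\in\mathcal M_r.$$

Conditioning on the latest innovations is also used by Fernandes et al. (2026). See Beutner et al. (2021) for the underlying issue.

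Two representations of (1) will be needed. The state

$$x_t=(X_{t-1},\dots,X_{t-q},h_{t-1},\dots,h_{t-p})^\top$$

satisfies $h_t=\omega+\eta^\top x_t$ and

$$x_{t+1}=A_tx_t+\omega(\xi_te_1+e_{q+1}),\qquad A_t=\mathsf S+(\xi_te_1+e_{q+1})\eta^\top. \tag{2}$$

Here $e_j$ is a coordinate vector, and $\mathsf S$ shifts each of the two blocks down by one place. Put $\Pi_t=A_t\cdots A_1$ and $\Pi_0=\mathrm{Id}$.

Next, let $\Gamma(z)=\sum\gamma_jz^j$, $B(z)=1-\sum\beta_iz^i$ and $\Gamma/B=\sum_{k\ge1}\pi_kz^k$. For a history $\mathbf X_t=(X_{t-1},X_{t-2},\dots)$, define

$$h(\theta;\mathbf X_t)=\frac{\omega}{B(1)}+\sum_{k\ge1}\pi_kX_{t-k},\qquad D(\theta;\mathbf X_t)=\frac1\delta\nabla_\eta\log h(\theta;\mathbf X_t). \tag{3}$$

At the true parameter, $h(\theta;\mathbf X_t)=h_t$, and we write $D_t$ for $D(\theta;\mathbf X_t)$.

### 2.3 Motivation: feedback limits the hidden tail

Put $\nu=r/\delta$ and $\gamma_*=\max_j\gamma_j$. Since $h_t>\gamma_jX_{t-j}$, every law in $\mathcal M_r$ satisfies

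$$E|Y_t|^r=Eh_t^\nu\,E|\varepsilon_t|^r>\gamma_*^\nu\,E|Y_t|^r\,E|\varepsilon_t|^r.$$

The unknown moment of the losses is finite, so it cancels:

$$E|\varepsilon_t|^r<\gamma_*^{-\nu}. \tag{4}$$

A positive lower confidence bound for $\gamma_*$ therefore bounds the innovation tail.

Moment conditions for GARCH processes are classical (Nelson, 1990; Ling and McAleer, 2002). They are normally used to decide whether a moment exists, as in Francq and Zakoïan (2022). We use them in the opposite direction.

Inequality (4) gives the right rates but not the right constants. The constants depend on the **moment slack**

$$\Delta=\Big\{\sum_{t\ge0}E(\eta^\top\Pi_te_1)^\nu\Big\}^{-1}. \tag{5}$$

The variable $\eta^\top\Pi_te_1$ is the response of $h_{t+1}$ to a unit increase in $X_0$. Lemma A.1 shows that $\Delta$ is exactly the amount of $r$th moment that can be hidden far in the innovation tail without leaving $\mathcal M_r$.

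## 3. Construction of the confidence bound

The construction has three steps: a check of the dynamics, a check of the innovation law, and a calibrated test of the ES. The first two steps use a vanishing part of the error probability.

A *candidate* is a triple $H=(\theta,x,F)$, where $(\theta,F)\in\mathcal M_r$ and $x\ge0$ is a proposed initial state $x_1$. Let $P_H$ be the law of (1) started from $x$. Running the recursion on the data gives $h_t(\theta,x)$, $\sigma_t(\theta,x)$ and residuals $\hat\varepsilon_t=Y_t/\sigma_t(\theta,x)$. Set

$$\mathcal T=\{\ell+1,\dots,n-\ell\},\qquad N=|\mathcal T|,\qquad a_n=a/(2n).$$

### 3.1 Checking the volatility dynamics

Let $\mathcal G=\{1/n,2/n,\dots,n\}^{1+p+q}$. For $\theta'\in\mathcal G$, put $y_t(\theta')=\chi\{h_t(\theta',0)/h_t(\theta,x)\}$. We retain $(\theta,x)$ if

$$\max_{\theta'\in\mathcal G}\sum_{t\le n-\ell}\Big\{y_t(\theta')\chi(|\hat\varepsilon_t|^\delta)-\frac{y_t(\theta')^2}{2\log n}\Big\}\le\log n\,\log\frac{|\mathcal G|}{a_n}. \tag{6}$$

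Thus a candidate is rejected when a rival volatility predicts the size of its residuals.

### 3.2 An empirical likelihood band for the innovations

Let $\hat F$ be the empirical distribution function of the residuals in $\mathcal T$. Let $\mathrm{kl}$ denote the Kullback–Leibler divergence between Bernoulli laws. We require

$$\sup_z\mathrm{kl}\{\hat F(z),F(z)\}\le\varrho_n^2,\qquad \varrho_n^2=N^{-1}\log(2N/a_n). \tag{7}$$

This is the band of Berk and Jones (1979) and Owen (1995). Since $\mathrm{kl}$ dominates squared Hellinger distance, (7) implies

$$\big|\sqrt F-\sqrt{\hat F}\big|\le\varrho_n,\qquad \big|\sqrt{1-F}-\sqrt{1-\hat F}\big|\le\varrho_n. \tag{8}$$

Let $\mathcal C_n$ be the set of candidates satisfying (6) and (7).

For $r>1$, (4) and (8) already give an explicit bound:

$$U_n^\circ=\sup_{(\theta,x)\text{ satisfying (6)}}\sigma_{n+1}(\theta,x)\inf_{v\ge0}\Big[v+\frac1\alpha\int_v^\infty\min\Big\{\Big(\sqrt{1-\hat F(z)}+\varrho_n\Big)^2,\frac{1}{\gamma_*^{\nu}z^{r}}\Big\}dz\Big].$$

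### 3.3 Bounding conditional ES with the optimal margin

We use a composite score with ridge weights, in the spirit of Cox (1985). Choose smooth, compactly supported functions $g_1,g_2,\dots$ whose span is dense in $C_0(\mathbb R)$. Scale them so that $g_k$, $zg_k'$ and $z(zg_k')'$ have supremum norm and total variation at most one.

Put $K=\lceil\log n\rceil$ and $g=(g_1,\dots,g_K)^\top$, and define

$$\dot g_F=E_F[\varepsilon g'(\varepsilon)],\qquad\Omega_F=\mathrm{Cov}_F(g)+K^{-1}\mathrm{Id},\qquad \phi_F=\frac{\dot g_F^\top\Omega_F^{-1}(g-E_Fg)}{\dot g_F^\top\Omega_F^{-1}\dot g_F}.$$

If $\dot g_F=0$, put $\phi_F=0$. Otherwise $E_F[\varepsilon\phi_F'(\varepsilon)]=1$.

Let $\hat D_t=D(\theta;X_{t-1},\dots,X_1,0,\dots)$, with sample mean $\bar D$ and sample covariance $\hat\Sigma$ over $\mathcal T$. Using the Moore–Penrose inverse, set

$$\hat\psi=v(F)+\frac1{N\alpha}\sum_{t\in\mathcal T}(\hat\varepsilon_t-v(F))_+,\qquad \hat u=\hat\Sigma^{+}\frac1N\sum_{t\in\mathcal T}(\hat D_t-\bar D)\phi_F(\hat\varepsilon_t).$$

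With $M_n=\sqrt n/\log n$, define for each vector $d$

$$T(H,d)=\begin{cases}\hat\psi\{1+(d-\bar D)^\top\hat u\},&\max_{t\in\mathcal T}\hat\varepsilon_t\le M_n,\\+\infty,&\text{otherwise}.\end{cases}$$

Its critical value is computed under the candidate:

$$c(H,d)=\min\big\{c\ge0:P_H\big(T(H,d)+c<\psi(F)\big)\le a-2a_n\big\}.$$

To choose $d$, start (2) from the zero state with parameter $\theta$, and use the last $\ell$ residuals as innovations. This produces values $X^*_{n-\ell+1},\dots,X^*_n$. Put $d_H=D(\theta;X_n^*,\dots,X^*_{n-\ell+1},0,\dots)$. The proposed bound is

$$U_n^*=\sup_{H\in\mathcal C_n}\sigma_{n+1}(\theta,x)\min\{\psi(F),\,T(H,d_H)+c(H,d_H)\}. \tag{9}$$

Either bound is set to $+\infty$ if its supremum ranges over an empty set. Both are suprema of Borel functions over sections of Borel sets, and so are universally measurable. Calibration over a preliminary confidence set follows Berger and Boos (1994) and Romano and Wolf (2000).

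## 4. Finite-sample and asymptotic properties

### 4.1 Coverage and rates

**Theorem 4.1.** *For every $n\ge10$ and $P\in\mathcal M_r$, the true candidate belongs to $\mathcal C_n$ with probability at least $1-a/n$, conditionally on $\mathcal H_n$. The bound $U_n^*$ is conditionally honest, and so is $U_n^\circ$ when $r>1$.*

To describe accuracy, we impose conditions on the true law $P_0=(\theta_0,F_0)$. They are not needed for coverage.

**Assumption A1.** $P_0\in\mathcal M_r$, all coefficients are positive, and $\Gamma$ and $B$ have no common zero.

**Assumption A2.** $F_0$ has a bounded, locally absolutely continuous density $f$. The scale score $\phi(z)=-1-zf'(z)/f(z)$ satisfies $I=E\phi(\varepsilon)^2<\infty$.

**Assumption A3.** $E|\varepsilon|^{r_0}<\infty$ for some $r_0>2$. The quantile $v_0=v(F_0)$ is positive, and $f(v_0)>0$.

The exponent $r_0$ is not known to the statistician. For $r\ge1$, put

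$$R_n=n^{-\min\{1/2,\,1-1/r\}}.$$

We write $\tilde O(z_n)$ for a quantity bounded by $z_n$ times a fixed power of $\log n$, with probability tending to one.

**Theorem 4.2.** *Under A1–A3 with $r>1$, uniformly over $H\in\mathcal C_n$,*

$$\Big|\frac{\sigma_{n+1}(\theta,x)}{\sigma_{n+1}}-1\Big|+|v(F)-v_0|=\tilde O(n^{-1/2}),\qquad\int|F-F_0|=\tilde O(R_n).$$

*Projection of $\mathcal C_n$ therefore gives simultaneous honest intervals for conditional VaR, conditional ES and $\tau(F_0)$, all of length $\tilde O(R_n)$. Moreover, $U_n^\circ-ES_{n+1}=\tilde O(R_n)$.*

### 4.2 The optimal margin

Let $\psi_0=\psi(F_0)$, $\mu=ED_t$ and $\Sigma=\mathrm{Var}(D_t)$. Define

$$s^2(d)=\frac{\mathrm{Var}\{(\varepsilon-v_0)_+\}}{\alpha^2}+\psi_0^2(d-\mu)^\top(I\Sigma)^{-1}(d-\mu).$$

The first term comes from estimating the tail. The second comes from estimating the dynamics at the semiparametric information bound $I\Sigma$; compare Drost and Klaassen (1997).

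With $b=\Delta^{1/r}/\alpha$, $L=\log(1/a)$ and $\Phi$ the standard normal distribution function, put

$$\kappa(s)=\begin{cases}bL^{1-1/r},&1\le r<2,\\[2pt] \displaystyle\sup_{0\le\lambda<L}\{b\sqrt\lambda-s\,\Phi^{-1}(ae^\lambda)\},&r=2,\\[2pt] s\,\Phi^{-1}(1-a),&r>2.\end{cases} \tag{10}$$

We measure a bound by its normalised excess

$$\mathcal E_n(U)=\frac{U-ES_{n+1}}{R_n\sigma_{n+1}}.$$

In the next two theorems, $s=s(D_1)$ is random.

**Theorem 4.3.** *Assume A1–A3.*

*(i) If $1\le r<2$, then $P_0\{\mathcal E_n(U_n^*)\le c\}\to1$ for every $c>bL^{1-1/r}$.*

*(ii) If $r\ge2$, then for every real $c$,*

$$\liminf_n P_0\{\mathcal E_n(U_n^*)\le c\}\ge E\,\Phi\Big(\frac{c-\kappa(s)}s\Big).$$

**Theorem 4.4.** *Assume A1–A3.*

*(i) Let $1\le r\le2$ and let $U_n$ be honest. If $0<\lambda<L$ and $c<b\lambda^{1-1/r}$, then*

$$\limsup_nP_0\{\mathcal E_n(U_n)\le c\}\le ae^\lambda<1.$$

*Hence the constant in Theorem 4.3(i) cannot be reduced.*

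*(ii) Let $r\ge2$ and let $U_n$ be conditionally honest. For $c\ge b\sqrt L$ when $r=2$, and for $c\ge0$ when $r>2$,*

$$\limsup_n P_0\{\mathcal E_n(U_n)\le c\}\le E\,\Phi\Big(\frac{c-\kappa(s)}s\Big).$$

*Hence $U_n^*$ is asymptotically most accurate at every such $c$. If $U_n$ is only honest, the inequality holds with $s$ replaced by $s(\mu)$.*

The case $r=2$ has a direct interpretation. A shock of size $\sqrt{n\Delta/\lambda}$ and probability $\lambda/n$ uses the entire slack. It raises the innovation ES by about $b\sqrt{\lambda/n}$ and is absent from the sample with limiting probability $e^{-\lambda}$. On that event, the ordinary Gaussian error may use an error probability of $ae^\lambda$. Formula (10) takes the worst $\lambda$.

The moment assumption of Wu et al. (2018) falls under $r>2$. It therefore permits finite-sample coverage with the efficient Wald margin. The final theorem shows that both the feedback and the moment assumption are necessary.

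**Theorem 4.5.** *Fix $n$ and let $U_n$ be honest over $\mathcal M_r$. Then $P_0(U_n<\infty)\le a$ in each of the following cases:*

*(i) $P_0\in\mathcal M_r$ and all $\gamma_j$ vanish;*

*(ii) $r<1$ and A1–A3 hold.*

The proof adds a single atom to $F_0$, which preserves all of its finite moments. Thus strict stationarity with a finite fourth *innovation* moment, the usual setting of quasi-likelihood theory, does not permit a finite honest bound.

## 5. Numerical illustration

For GARCH(1,1), summing (5) gives

$$\Delta=\frac{1-E(\beta_1+\gamma_1|\varepsilon|^\delta)^{\nu}}{\gamma_1^{\nu}}.$$

The margin $\sigma_{n+1}\kappa$ does not depend on how the innovations are scaled. For standard GARCH$(p,q)$ with $r=2$ and $E\varepsilon^2=1$, the mean responses have generating function $\Gamma/(B-\Gamma)$. Hence

$$\Delta=\frac{1-\sum\gamma_j-\sum\beta_i}{\sum\gamma_j}.$$

Table 1 evaluates (10) for standard GARCH(1,1) with Gaussian innovations and $\gamma_1=0.1$. We take $r=2$, $\alpha=0.025$, $a=0.05$ and $d=\mu$, so that $\psi_0=2.34$ and $s=3.20$.

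**Table 1.** First-order optimal margins under finite variance.

| $\gamma_1+\beta_1$ | $\Delta$ | $\kappa$ | $\kappa/(\psi_0\sqrt n)$ at $n=5000$ |
|---|---|---|---|
| 0.95 | 0.50 | 44.4 | 26.9% |
| 0.99 | 0.10 | 19.2 | 11.6% |
| 0.999 | 0.01 | 7.5 | 4.5% |
| Wald margin | | 5.3 | 3.2% |

High persistence leaves little room for hidden shocks, so it lowers the cost of guaranteed coverage. These entries are limit constants, not simulated finite-sample margins.

## 6. Conclusion and further discussion

In a GARCH model, a finite moment of order greater than one is enough for consistent bounds on conditional ES with guaranteed coverage. The size of that moment need not be known. The optimal margin is (10), and the hidden tail enters it only through the impulse response in (5).

Three limitations should be noted. First, the guarantee relies on (1) holding for shocks larger than those observed. Second, coverage is uniform over the model, but accuracy is asymptotic at a fixed law. Optimality also refers to the model without a zero-mean restriction on the innovations. Third, $U_n^*$ involves optimisation over distributions, for which we give no efficient algorithm. The bound $U_n^\circ$ needs only finite-dimensional optimisation and loses at most logarithmic factors.

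## Appendix A. Proofs

Constants $C>0$ and $\bar\rho\in(0,1)$ may depend on $P_0$ and change between lines. We write $\|\cdot\|$ for the $\ell_1$ norm and its operator norm. Assumptions A1–A3 are in force except in the proofs of Theorems 4.1 and 4.5(i).

Put $\zeta(z)=\{(z-v_0)_+-E(\varepsilon-v_0)_+\}/\alpha$. Since $(zf)'=-\phi f$ is integrable, $zf(z)$ is bounded and vanishes at infinity. Integration by parts gives

$$E\phi=0,\qquad E[g\phi]=\dot g_{F_0},\qquad E[\zeta\phi]=\psi_0.$$

Define

$$Z_n(d)=n^{-1/2}\sum_{t\in\mathcal T}\big\{\zeta(\varepsilon_t)+\psi_0(d-\mu)^\top(I\Sigma)^{-1}(D_t-\mu)\phi(\varepsilon_t)\big\}.$$

Lemma A.3 shows that $\Sigma$ is finite and invertible. Normalised sums of stationary, ergodic, square-integrable martingale differences are asymptotically normal (Billingsley, 1961). Hence $Z_n(d)\Rightarrow N(0,s^2(d))$.

### A.1 Preliminary lemmas

We first recall that, when $E|\varepsilon|^r$ and $E|\varepsilon|$ are finite,

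$$(\theta,F)\in\mathcal M_r\iff E\|\Pi_t\|^\nu\to0. \tag{11}$$

The argument uses the series representation of Bougerol and Picard (1992). By submultiplicativity, convergence on the right is geometric. The series obtained by iterating (2) backwards then converges in $L^\nu$.

Conversely, any stationary solution in $L^\nu$ dominates that nonnegative series, whose sum $x_t^\dagger$ also solves (2). Dominated convergence applied to the tail of the series gives $E\|\Pi_tx_1^\dagger\|^\nu\to0$. The vector $x_1^\dagger$ is independent of $\Pi_t$, and each of its coordinates is positive with positive probability. This proves (11).

**Lemma A.1.** *Suppose that $\theta_j\to\theta_0$, that the laws $F_j$ have finite means and converge weakly to $F_0$, and that*

$$E_{F_j}|\varepsilon|^r\to E_{F_0}|\varepsilon|^r+m,\qquad m<\infty.$$

*If $m<\Delta$, then $(\theta_j,F_j)$ belongs to $\mathcal M_r$, after rescaling, for all large $j$. If $m>\Delta$, it lies outside $\mathcal M_r$ for all large $j$.*

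*Proof.* For $x\ge0$, define

$$V(x)=\sum_{t\ge0}E_0(\eta_0^\top\Pi_tx)^\nu.$$

By (11) and A1, $V$ is continuous, homogeneous of degree $\nu$, and comparable to $\|x\|^\nu$. It satisfies

$$V(e_1)=1/\Delta,\qquad E_0V(A_1x)=V(x)-(\eta_0^\top x)^\nu.$$

Write $A(\theta,\xi)$ for the matrix in (2). On the unit simplex, the difference

$$V(A(\theta_j,\xi)x)-\xi^\nu(\eta_j^\top x)^\nu V(e_1)$$

is $o(\xi^\nu)$ as $\xi\to\infty$, uniformly in $j$ and $x$. It is therefore uniformly integrable under the laws $F_j$. It also converges locally uniformly as $j\to\infty$. Consequently,

$$E_{F_j}V(A(\theta_j,\xi)x)\to V(x)+(m/\Delta-1)(\eta_0^\top x)^\nu$$

uniformly on the simplex, where $\eta_0^\top x$ is bounded away from zero.

If $m<\Delta$, then eventually $E_{F_j}V(Ax)\le\bar\rho V(x)$ for all $x\ge0$. If $m>\Delta$, then eventually $E_{F_j}V(Ax)\ge V(x)$. Iterate and apply (11). ∎

**Lemma A.2.** *Let $\theta_n\to\theta_0$. Let $F_{nt}\to F_0$ weakly, uniformly in $t$, with bounded $r$th moments. Generate $\varepsilon_{nt}\sim F_{nt}$ and $\varepsilon_t\sim F_0$ by quantile transformation of the same i.i.d. uniforms. Put $\nu'=\min(1,\nu/2)$. The states generated by $(\theta_n,\varepsilon_{nt})$ from a fixed $x_{n1}$ satisfy*

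$$E\|x_{nt}-x_t\|^{\nu'}\le o(1)+C\bar\rho^{\,t}(1+\|x_{n1}\|),$$

*uniformly in $t\ge1$. For stationary solutions, the last term may be omitted.*

*Proof.* Choose $k$ with $E_0\|\Pi_k\|^{\nu'}<1/2$. By uniform integrability, this inequality holds for every block of $k$ perturbed matrices when $n$ is large. All products therefore decay geometrically in $L^{\nu'}$, uniformly in $n$. Expand both states using (2). The terms at each fixed lag converge in $L^{\nu'}$. The geometric bound controls the remaining lags and the initial states. ∎

**Lemma A.3.** *There is $\rho<1$ for which the following hold uniformly for $\theta$ near $\theta_0$. Write $|\mathbf X_t|_\rho=\sum_k\rho^k|X_{t-k}|$ and $W=\log(3+|\mathbf X|_\rho)$.*

*(i) The $\theta$-derivatives of $\log h(\theta;\mathbf X)$ of order $j=1,2,3$ are bounded by $CW^j$.*

*(ii) $\|D(\theta;\mathbf X)-D(\theta;\mathbf X')\|\le CW|\mathbf X-\mathbf X'|_\rho$.*

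*(iii) $|h_t(\theta,x)-h_t(\theta,x')|\le C\rho^t\|x-x'\|$.*

*Moreover, the coordinates of $\bar x_t=(1,x_t^\top)^\top$ are linearly independent random variables, and $\Sigma$ is finite and positive definite.*

*Proof.* Each $\pi_k$ is a polynomial of degree at most $k$ with nonnegative coefficients. Hence its derivatives of order $j$ are bounded by $Ck^j\pi_k$. Since $\sum\beta_i<1$, we can choose $\rho$ so that $\pi_k\le C\rho^{3k}$ and (iii) holds.

Split (3) at $k=W/\log(1/\rho)$. The earlier terms contribute at most $CW^jh$ to a derivative of $h$, and the later terms contribute at most $C$. Since $h\ge\omega$, this proves (i). Part (ii) follows from

$$\frac{\nabla h}{h}-\frac{\nabla h'}{h'}=\frac{\nabla h-\nabla h'}{h'}+\frac{\nabla h}{h}\,\frac{h'-h}{h'},$$

where $h'=h(\theta;\mathbf X')$. Also, $|\mathbf X_t|_\rho$ has a finite positive moment, so $D_t$ has all moments.

Suppose that $\sum\gamma_j^\dagger X_{t-j}+\sum\beta_i^\dagger h_{t-i}$ is almost surely constant. Put $\Gamma^\dagger=\sum\gamma_j^\dagger z^j$ and $B^\dagger=\sum\beta_i^\dagger z^i$. After inserting (3), the coefficients of the $X_{t-k}$ have generating function $\Gamma^\dagger+B^\dagger\Gamma/B$. A first nonzero coefficient would make the nondegenerate variable $\xi_{t-k}$ a function of earlier innovations. Hence $B\Gamma^\dagger=-B^\dagger\Gamma$, and by A1, $B$ divides $B^\dagger$. Since $\deg B^\dagger\le\deg B$ and $B^\dagger(0)=0$, both $B^\dagger$ and $\Gamma^\dagger$ vanish.

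Finally, suppose that $u^\top D_t=c$ almost surely. Then $u^\top\nabla_\eta h_t=\delta ch_t$. Applying the lag polynomial $B$ gives $u^\top x_t=\delta c(\omega+\sum\gamma_jX_{t-j})$. Thus $c=0$ and $u=0$. ∎

### A.2 Proof of Theorem 4.1

Condition on $x_1$ and $\mathcal H_n$, and let $H$ be the true candidate. Its residuals up to time $n-\ell$ are i.i.d. with law $F$, and $d_H$ is fixed.

The variables $\chi(\xi_t)$ are centred and lie in $[-1,1]$, while $y_t(\theta')$ is predictable. By Hoeffding's lemma,

$$E\exp\Big\{\frac{\sum y_t(\theta')\chi(\xi_t)}{\log n}-\frac{\sum y_t(\theta')^2}{2\log^2n}\Big\}\le1.$$

Markov's inequality and a union bound show that (6) fails with probability at most $a_n$.

For (7), represent $\hat F$ as $\hat G\circ F$, where $\hat G$ is a uniform empirical distribution function. Let $z_k<k/N$ solve $\mathrm{kl}(k/N,z_k)=\varrho_n^2$. A violation with $\hat F(z)=k/N>F(z)$ implies $\hat G(z_k)\ge k/N$. By Chernoff's inequality, this has probability at most $e^{-N\varrho_n^2}$. Summing over $k$ and both directions gives $a_n$.

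Finally, $T(H,d_H)+c(H,d_H)<\psi(F)$ has probability at most $a-2a_n$ by definition. Outside these three events, (9) gives $U_n^*\ge ES_{n+1}$. Outside the first two, (4) and (8) give $U_n^\circ\ge ES_{n+1}$. ∎

### A.3 Proof of Theorem 4.2

**Lemma A.4.** *With probability tending to one, every $(\theta,x)$ satisfying (6) has*

$$\|\theta-\theta_0\|\le Cn^{-1/2}\log n,\qquad\|x\|\le\exp(\log^3n).$$

*Proof.* With sums over $t\le n-\ell$, put

$$y_t=\chi\{h_t/h_t(\theta,x)\},\qquad Q=\sum y_t^2,\qquad S=\sum y_t\,\chi\{X_t/h_t(\theta,x)\}.$$

For the grid point $\theta'$ nearest to $\theta_0$, Lemma A.3 gives $\sum|\log\{h_t(\theta',0)/h_t\}|=O_P(1)$. The function $\chi(e^z)=\tanh(z/2)$ is Lipschitz. Therefore, with probability tending to one, (6) implies

$$S\le Q/(2\log n)+C\log^2n. \tag{12}$$

The function $z\mapsto E\chi(e^z\xi)$ is increasing, vanishes at zero, and has positive derivative there. Hence $\chi(e^z)E\chi(e^z\xi)\ge2c_0\chi(e^z)^2$ for some $c_0>0$ and all $z$. For fixed $(\theta,x)$, Hoeffding's lemma with exponent $-2c_0$ gives

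$$P_0\{S<c_0Q-z/(2c_0)\}\le e^{-z},\qquad z>0. \tag{13}$$

To make (13) uniform, write $h_t(\theta,x)=c_t+\sum_{k<t}\pi_kX_{t-k}$. The nonnegative coefficients $c_t$ and $\pi_k$ are polynomials in $(\theta,x)$ of degree at most $n+1$. Classify the parameters by the signs of all these coefficients minus $e^{j/n}$, for integers $|j|\le n^2$.

A family of $m$ polynomials of degree at most $k$ in $l$ variables has at most $(Cmk)^l$ sign patterns (Warren, 1968; Pollack and Roy, 1993). There are consequently at most $n^C$ classes, and they are nonrandom.

With probability tending to one, all $X_t$ and $h_t$ with $1\le t\le n$ lie in $[e^{-n/4},e^{n/4}]$. This follows from the moment condition and the bounded density. Consider two volatility values $h,h'$ at the same time, computed from parameters in the same class. Either both exceed $e^{3n/4}$, or

$$h\le e^{1/n}h'+ne^{-3n/4}$$

and the same holds with $h,h'$ exchanged. In either case, $\chi(z/h)=2z/(z+h)-1$ changes by $O(1/n)$ for $z\in[e^{-n/4},e^{n/4}]$. Thus $S$ and $Q$ vary by $O(1)$ within a class.

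Apply (13) to one representative of each class. This gives $S\ge c_0Q-C\log n$ simultaneously for all parameters. Together with (12), it yields $Q\le C\log^2n$.

Call $t>\max(p,q)$ *good* if $|y_{t-i}|\le1/2$ for $0\le i\le p$. All but $O(\log^2n)$ times up to $n-\ell$ are good. Subtracting the two volatility recursions gives

$$(\theta-\theta_0)^\top\bar x_t=h_t(\theta,x)-h_t-\sum_i\beta_i\{h_{t-i}(\theta,x)-h_{t-i}\}.$$

At a good time, the right side is at most $C\|\bar x_t\|\sum_{i=0}^p|y_{t-i}|$ in absolute value. By Lemma A.3 and the ergodic theorem, $n^{-1}\sum\bar x_t\bar x_t^\top/\|\bar x_t\|^2$ has a positive definite limit. Removing any $O(\log^2n)$ of these bounded terms does not change that limit. Hence $n\|\theta-\theta_0\|^2\le CQ$.

Some good time satisfies $t\le C\log^2n$. At that time,

$$\beta_1^{t-1}\eta^\top x\le h_t(\theta,x)\le3h_t\le n^C.$$

All coordinates of $\eta$ are now bounded away from zero, so the bound on $x$ follows. ∎

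*Proof of Theorem 4.2.* With probability tending to one, $\max_{1\le t\le n+1}|\mathbf X_t|_\rho\le n^C$. Since (3) is homogeneous in $(\omega,\gamma)$, the derivative $\partial_\omega\log h_t$ is an affine function of $D_t$. Lemmas A.3 and A.4 therefore give

$$\begin{aligned}w_t:=\log\{\sigma_t(\theta,x)/\sigma_t\}&=u_0+D_t^\top u+\tilde O(n^{-1}),\\ \hat D_t&=D_t+\dot D_t(\theta-\theta_0)+\tilde O(n^{-1}).\end{aligned} \tag{14}$$

Here $\dot D_t=\partial_\theta D(\theta_0;\mathbf X_t)$, and $(u_0,u)=\tilde O(n^{-1/2})$ is a linear function of $\theta-\theta_0$. The bounds are uniform over $\ell<t\le n+1$ and over $(\theta,x)$ satisfying (6).

We have $\hat\varepsilon_t=\varepsilon_te^{-w_t}$. The Dvoretzky–Kiefer–Wolfowitz inequality, boundedness of $zf(z)$, (8) and A3 give

$$\|\hat F-F_0\|_\infty+\|F-F_0\|_\infty+|v(F)-v_0|=\tilde O(n^{-1/2}) \tag{15}$$

on $\mathcal C_n$. Both (14) and (15) also hold when $r=1$.

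The empirical distribution function of the true innovations has expected $L^1$ error at most $N^{-1/2}\int\sqrt{F_0(1-F_0)}$. This integral is finite by A3. With (14), we obtain $\int|\hat F-F_0|=\tilde O(n^{-1/2})$.

For $z>0$, (4) and (8) imply

$$|F(z)-\hat F(z)|\le2\varrho_n\sqrt{1-\hat F(z)}+\min(\varrho_n^2,Cz^{-r}). \tag{16}$$

A corresponding bound holds for $z<0$. The $r_0$th moments of $\hat F$ are uniformly bounded in probability, so these bounds integrate to $O_P(\varrho_n+\varrho_n^{2-2/r})$. Hence $\int|F-F_0|=\tilde O(R_n)$.

The functional $\psi$ is Lipschitz in this distance. The functional $\tau$ is locally Lipschitz in this distance and $v(F)$. This gives the lengths of the intervals.

Finally, the integrand defining $U_n^\circ$ exceeds $1-\hat F$ by at most the right side of (16). Taking $v=v_0$ bounds $U_n^\circ-ES_{n+1}$ above by $\tilde O(R_n)$. By Section A.2, this difference is nonnegative with probability tending to one. ∎

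### A.4 Proof of Theorem 4.3

The vector $\Omega_{F_0}^{-1}\dot g_{F_0}$ minimises

$$E_0\{\phi-w^\top(g-E_0g)\}^2+w^\top w/K$$

over $w$. The minimum tends to zero because the span of the $g_k$ is dense. Hence

$$\phi_{F_0}\to\phi/I\quad\text{in }L^2(F_0). \tag{17}$$

The entries of $E_Fg$, $\dot g_F$ and $\Omega_F$ are Lipschitz in $\|F-F_0\|_\infty$, and the eigenvalues of $\Omega_F$ are at least $1/K$. Suppose that $\|F-F_0\|_\infty\le n^{-2/5}$. Then the coefficients of $\phi_F$ on $(1,g)$ are bounded by a power of $\log n$. They differ from those of $\phi_{F_0}$ by at most $\|F-F_0\|_\infty$ times such a power.

Put $m_n(F)=E_F\min(\varepsilon_+,M_n)^2$.

**Lemma A.5.** *Let $d_n\to d$, and let the nonrandom candidates $H_n=(\theta_n,x_{n1},F_n)$ satisfy*

$$\theta_n\to\theta_0,\quad\|x_{n1}\|\le e^{\log^3n},\quad\|F_n-F_0\|_\infty\le n^{-2/5},\quad m_n(F_n)\to E_0\varepsilon_+^2.$$

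*Then $\limsup c(H_n,d_n)/R_n\le\kappa(s(d))$. The same holds along any subsequence.*

*Proof.* We may assume that $\lambda_n=N\{1-F_n(M_n)\}\to\lambda\in[0,\infty]$. The event that no innovation in $\mathcal T$ exceeds $M_n$ has limiting probability $e^{-\lambda}$. Outside this event, $T=+\infty$. If $\lambda>L$, the critical value is therefore eventually zero. Suppose that $\lambda\le L$.

By (4), the $r$th moments of $F_n$ are bounded. Lemma A.1 gives

$$\limsup E_{F_n}|\varepsilon|^r\le E_0|\varepsilon|^r+\Delta.$$

By Fatou's lemma, the contribution of $\{\varepsilon\le M_n\}$ is at least $E_0|\varepsilon|^r-o(1)$. The remaining contribution is at most $\Delta+o(1)$. Hölder's inequality gives

$$\alpha^{-1}E_{F_n}[\varepsilon;\varepsilon>M_n]\le(b+o(1))(\lambda_n/N)^{1-1/r}, \tag{18}$$

where the last factor is one if $r=1$.

Condition on the event of no exceedance. The innovations remain independent, and those in $\mathcal T$ have law $F_n(\cdot\mid\varepsilon\le M_n)$. This law differs from $F_n$ by $O(1/n)$ in total variation. The conditional mean of $\hat\psi$ is at least $\psi(F_n)$ minus the left side of (18).

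Couple the conditional process to $P_0$ as in Lemma A.2. Uniformly over $t\in\mathcal T$, three convergences hold in $L^2$.

1. We have $(\varepsilon_{nt}-v(F_n))_+\to(\varepsilon_t-v_0)_+$. Indeed, $v(F_n)\to v_0$, the innovations converge almost surely, and the assumption on $m_n$ gives $\limsup E(\varepsilon_{nt})_+^2\le E_0\varepsilon_+^2$.

2. We have $\phi_{F_n}(\varepsilon_{nt})\to\phi(\varepsilon_t)/I$. Under the quantile coupling,
$$E|g_k(\varepsilon_{nt})-g_k(\varepsilon_t)|\le\int|g_k'|\,|F_{nt}-F_0|\le2n^{-2/5}.$$
Now use (17) and the coefficient bounds following it.

3. We have $\hat D_t-D_t\to0$. Since $\bar\rho^{\,\ell}e^{\log^3n}\to0$, Lemma A.2 shows that the $|\cdot|_\rho$ distance between the two histories tends to zero in $L^{\nu'}$. Lemma A.3 then gives convergence in probability and bounded fourth moments.

We may centre $\phi_{F_n}$ in $\hat u$, because $\sum(\hat D_t-\bar D)=0$. The three convergences and the orthogonality of martingale differences yield

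$$T(H_n,d_n)-\psi(F_n)\ge n^{-1/2}Z_n(d)-(b+o(1))(\lambda_n/N)^{1-1/r}+o_P(n^{-1/2}).$$

Fix $c>\kappa(s(d))$. The upper limit of $P_{H_n}\{T+cR_n<\psi(F_n)\}$ is at most

$$\begin{cases}0,&r<2,\\ e^{-\lambda}\Phi\{(b\sqrt\lambda-c)/s(d)\},&r=2,\\ \Phi\{-c/s(d)\},&r>2.\end{cases}$$

Each value is strictly smaller than $a$, including when $\lambda=L$. Hence $c(H_n,d_n)\le cR_n$ eventually. ∎

*Proof of Theorem 4.3.* We work under $P_0$. All error terms are uniform over $\mathcal C_n$, which is nonempty with probability tending to one.

*Step 1: the direction.* Let $\hat A_t$ be the matrices (2) formed from $\theta$ and the residuals. The fitted state and the state used to define $d_H$ obey the same recursion. At time $t+1$, their difference is $\hat A_t\cdots\hat A_{n-\ell+1}$ applied to a vector of norm at most $n^C$.

By (14), $\hat A_t\le(1+1/\ell)A_t$ entrywise. By (11) and Markov's inequality, with probability tending to one,

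$$\|A_t\cdots A_{n-\ell+1}\|\le n\bar\rho^{\,t-n+\ell}\qquad(n-\ell<t\le n).$$

The two histories thus differ by at most $n^C\bar\rho^{\,\ell}$ in $|\cdot|_\rho$. Lemma A.3 gives

$$d_H=D_{n+1}+\tilde O(n^{-1/2}). \tag{19}$$

*Step 2: the critical values.* Since $m_n(F)=\int_0^{M_n}2z(1-F(z))\,dz$, (8) and Minkowski's inequality give

$$\big|\sqrt{m_n(F)}-\sqrt{m_n(\hat F)}\big|\le M_n\varrho_n\to0.$$

Also, $m_n(\hat F)\to E_0\varepsilon_+^2$ uniformly in probability. With Lemma A.4 and (15), this places $\mathcal C_n$, with probability tending to one, in nonrandom sets from which every sequence satisfies the conditions of Lemma A.5. The function $\kappa(s(d))$ is continuous and $D_{n+1}$ is tight. Hence

$$\sup_{\mathcal C_n}c(H,d_H)\le R_n\{\kappa(s(D_{n+1}))+o_P(1)\}. \tag{20}$$

*Step 3: the statistic.* By A3 and (14), no residual in $\mathcal T$ exceeds $M_n$, with probability tending to one.

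Centre each of $g_k(\varepsilon_t)$, $\varepsilon_tg_k'(\varepsilon_t)$ and $\varepsilon_t1\{\varepsilon_t>v_0\}$, and multiply it by an entry of $1$, $D_t$, $D_tD_t^\top$ or $\dot D_t$. The results are martingale differences. By Chebyshev's inequality and a union bound over $k\le K$, all their averages are $\tilde O(n^{-1/2})$.

The function $z\mapsto z+(N\alpha)^{-1}\sum(\hat\varepsilon_t-z)_+$ has slope $\tilde O(n^{-1/2})$ between $v(F)$ and $v_0$. We may therefore replace $v(F)$ by $v_0$ in $\hat\psi$ at cost $\tilde O(n^{-1})$. Next,

$$(\varepsilon e^{-w}-v_0)_+=(\varepsilon-v_0)_+-w\varepsilon1\{\varepsilon>v_0\}+O\big(w^2|\varepsilon|+|w|1\{|\varepsilon-v_0|\le C|w|\}\big).$$

The remainder has sample average $\tilde O(n^{-1})$. Using (14), we obtain

$$\hat\psi=\psi_0+\frac1N\sum\zeta(\varepsilon_t)-\psi_0(u_0+\bar D^\top u)+\tilde O(n^{-1}). \tag{21}$$

Similarly,

$$\phi_F(\hat\varepsilon_t)=\phi_F(\varepsilon_t)-w_t\varepsilon_t\phi_F'(\varepsilon_t)+\tilde O(n^{-1}).$$

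Multiply by $\hat D_t-\bar D$ and average. In the first term, centre $\phi_F$ under $F_0$. The martingale bounds and (14) allow us to replace $\hat D_t$ by $D_t$, and the centred score by $\phi_{F_0}$, at cost $\tilde O(n^{-1})$. We can then apply (17). In the second term, $E_0[\varepsilon\phi_F']=1+\tilde O(n^{-1/2})$, so the average is $-\hat\Sigma u+\tilde O(n^{-1})$. Since $\hat\Sigma\to\Sigma$,

$$\hat u=(I\Sigma)^{-1}\frac1N\sum(D_t-\mu)\phi(\varepsilon_t)-u+o_P(n^{-1/2}). \tag{22}$$

Combine (14), (19), (21) and (22). The terms in $u_0$ and $u$ cancel, leaving

$$e^{w_{n+1}}T(H,d_H)=\psi_0+n^{-1/2}Z_n(D_{n+1})+o_P(n^{-1/2}).$$

Together with (20), this proves

$$\mathcal E_n(U_n^*)\le\kappa(s(D_{n+1}))+\frac{Z_n(D_{n+1})}{\sqrt nR_n}+o_P(1).$$

The affine function $Z_n(\cdot)$ uses innovations only up to time $n-\ell$. By (19) at the true candidate, $D_{n+1}$ is within $o_P(1)$ of an $\mathcal H_n$-measurable vector. The two are therefore asymptotically independent, and both assertions follow. ∎

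### A.5 Proof of Theorem 4.4

*Step 1: the alternatives.* Fix $0<m<\Delta$, $0\le\lambda<L$, $k\ge0$ and a vector $d$. Take $k=0$ and $\lambda>0$ when $r<2$, and take $\lambda=0$ when $r>2$. Put

$$u=k\psi_0(I\Sigma)^{-1}(d-\mu),\qquad J=k\zeta-(\mu^\top u)\phi.$$

Choose centred functions $J_n\to J$ in $L^2(F_0)$ with $\sup|J_n|=o(\sqrt n)$. Define

$$\theta_n=(\omega_0,\eta_0+u/\sqrt n),\qquad F_n=\Big(1-\frac\lambda n\Big)\Big(1+\frac{J_n}{\sqrt n}\Big)F_0+\frac\lambda n\,\mathrm{Dirac}\big\{(nm/\lambda)^{1/r}\big\}.$$

The atom is omitted if $\lambda=0$. By Lemma A.1, the corresponding stationary law $P_n$ lies in $\mathcal M_r$ for large $n$. We keep its unnormalised parametrisation, which has the same target and the same $\mathcal H_n$.

We have $v(F_n)\to v_0$. Evaluating the minimum that defines $\psi(F_n)$ at $v(F_n)$ gives

$$\psi(F_n)\ge\psi_0+\frac{kE\zeta^2-\psi_0\mu^\top u}{\sqrt n}+\frac{m^{1/r}}\alpha\Big(\frac\lambda n\Big)^{1-1/r}+o(n^{-1/2}).$$

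Adjoin to the sample the uniforms at times $t\le0$ from Lemma A.2. They have the same law under $P_0$ and $P_n$, and they determine both initial states. The two volatilities $\sigma_t$ and $\sigma_{nt}$, computed from the same observations, are now functions on one space.

Under $P_0$, Lemmas A.2 and A.3 give, uniformly over $t\le n+1$,

$$w_{nt}:=\log(\sigma_{nt}/\sigma_t)=D_t^\top u/\sqrt n+\tilde O(n^{-1})+\rho^to_P(1). \tag{23}$$

Therefore

$$\mathcal E_n\big(\sigma_{n,n+1}\psi(F_n)\big)\ge G(D_{n+1})+o_P(1), \tag{24}$$

where

$$G(D)=\alpha^{-1}m^{1/r}\lambda^{1-1/r}+kE\zeta^2+\psi_0(D-\mu)^\top u.$$

In particular, $G(d)=\alpha^{-1}m^{1/r}\lambda^{1-1/r}+ks^2(d)$.

*Step 2: the likelihood ratio.* Let $\Lambda_n$ be the density of the absolutely continuous part of $P_n$ with respect to $P_0$. We claim that

$$\log\Lambda_n=-\lambda+kZ_n(d)-k^2s^2(d)/2+o_P(1). \tag{25}$$

The factor $(1-\lambda/n)^n$ gives the first term. For the rest, we use the square-root argument of Swensen (1985).

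Dilations form a strongly continuous unitary group on $L^2(\mathbb R)$, and A2 places $\sqrt f$ in the domain of its generator. Thus, with $f_n=f(1+J_n/\sqrt n)$,

$$\sqrt{e^{-w}f_n(ze^{-w})}=\sqrt{f(z)}\Big\{1+\tfrac12\big(w\phi(z)+J(z)/\sqrt n\big)\Big\}+o(|w|+n^{-1/2})$$

in $L^2(dz)$, as $w\to0$ and $n\to\infty$.

Let $1+\mathsf r_t$ be the square root of the conditional density ratio at time $t$, without the factor $1-\lambda/n$. Put

$$\mathsf z_t=\{J(\varepsilon_t)+D_t^\top u\,\phi(\varepsilon_t)\}/(2\sqrt n).$$

By (23), $\sum E_{t-1}(\mathsf r_t-\mathsf z_t)^2=o_P(1)$. The conditional masses placed on $\{f=0\}$ also sum to $o_P(1)$. Each such mass equals $-2E_{t-1}\mathsf r_t-E_{t-1}\mathsf r_t^2$. Lenglart's inequality and the ergodic theorem now give

$$\sum\mathsf r_t=\sum\mathsf z_t-\frac{k^2s^2(d)}8+o_P(1),\qquad\sum\mathsf r_t^2=\frac{k^2s^2(d)}4+o_P(1),\qquad\max|\mathsf r_t|=o_P(1).$$

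Since $2\sum\mathsf z_t=kZ_n(d)+o_P(1)$, expanding $2\sum\log(1+\mathsf r_t)$ proves (25).

*Step 3: testing.* Fix an integer $j$ and a set in $\mathbb R^j$ whose boundary has Lebesgue measure zero. Let $\mathcal A$ be the event that the last $j$ values of $Y_t/\sigma_t$ lie in this set. Define $\mathcal A_n$ in the same way using $Y_t/\sigma_{nt}$. Then $P_0(\mathcal A\triangle\mathcal A_n)\to0$ and $P_n(\mathcal A_n)\to P_0(\mathcal A)$.

Put $\mathcal B_n=\mathcal A_n\cap\{U_n<\sigma_{n,n+1}\psi(F_n)\}$. Conditional honesty gives $P_n(\mathcal B_n)\le aP_n(\mathcal A_n)$ for large $n$. Ordinary honesty suffices if $\mathcal A$ is the whole space. For every $y>0$,

$$P_0(\mathcal B_n)\le yP_n(\mathcal B_n)+E_0[1_{\mathcal A_n}(1-y\Lambda_n)_+].$$

Under $P_0$, $Z_n(d)$ is independent of $\mathcal A$ for large $n$. Take limits using (25) and minimise over $y$ to obtain

$$\limsup P_0(\mathcal B_n)\le P_0(\mathcal A)\,\Phi\{\Phi^{-1}(ae^\lambda)+ks(d)\}. \tag{26}$$

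For part (i), take $k=0$, let $\mathcal A$ be the whole space, and choose $m$ close enough to $\Delta$ that $G>c$. Then (24) and (26) give the result.

For part (ii), put $\Psi(d)=\Phi[\{c-\kappa(s(d))\}/s(d)]$ and fix $\epsilon>0$. For every $d$, we can choose an alternative such that

$$G(d)>c,\qquad\Phi\{\Phi^{-1}(ae^\lambda)+ks(d)\}<\Psi(d)+\epsilon. \tag{27}$$

When $r>2$, take $ks^2(d)$ slightly above $c$. When $r=2$, take $\lambda$ nearly optimal in (10), $m$ close to $\Delta$, and $ks^2(d)$ slightly above $c-\sqrt{m\lambda}/\alpha\ge0$.

Keep this alternative fixed. By continuity, (27) remains true when the arguments of $G$ and $\Psi$ range over a neighbourhood of $d$. Finitely many such neighbourhoods $O_i$ contain $D_{n+1}$ with probability at least $1-\epsilon$.

The vector $D_{n+1}$ is a fixed measurable function of $(\varepsilon_n,\varepsilon_{n-1},\dots)$. Approximation by cylinder sets therefore gives an integer $j$ and a partition into events $\mathcal A^{(i)}$ of the above form with

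$$\sum_iP_0(\mathcal A^{(i)},\,D_{n+1}\notin O_i)\le2\epsilon.$$

Apply (24) and (26) on each event, using its own alternative, and sum. This yields

$$\limsup P_0\{\mathcal E_n(U_n)\le c\}\le E\Psi(D_1)+5\epsilon.$$

Let $\epsilon\downarrow0$. For a bound that is only honest, take $d=\mu$. Then $G$ is constant, and no partition is needed. ∎

### A.6 Proof of Theorem 4.5

Keep $\theta_0$ and put $F_j=(1-1/j)F_0+j^{-1}\mathrm{Dirac}(z_j)$. Let $P_j$ be the corresponding stationary law.

In case (i), take $z_j=j^2$. The losses are i.i.d., so $P_j\in\mathcal M_r$, and the two sample laws differ by at most $n/j$ in total variation.

In case (ii), take $z_j=(j\Delta/2)^{1/r}$. Lemma A.1 gives $P_j\in\mathcal M_r$ for large $j$. By Lemma A.2, the coupled initial states converge in probability. Since $f$ is continuous, Scheffé's lemma shows that the law of $(Y_1,\dots,Y_n)$ under $P_j$ converges in total variation to its law under $P_0$.

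In both cases $z_j/j\to\infty$. Under $P_j$ we therefore have

$$ES_{n+1}\ge\omega_0^{1/\delta}\psi(F_j)\to\infty.$$

For every finite $c$, honesty gives $P_0(U_n<c)=\lim_jP_j(U_n<c)\le a$. Let $c\to\infty$. ∎
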